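# Vanilla policy gradient is an optimal on-policy method for expected Lipschitz and smooth policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Gower and Lazaric showed that vanilla policy gradient (PG) finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}((1-\gamma)^{-6}\epsilon^{-4})$ samples when the log-policy is Lipschitz and smooth *in expectation* (E-LS). Under the pointwise version of this assumption, variance reduction needs only $\epsilon^{-3}$ samples. We ask whether the expectation has a statistical cost, and show that it does. Under E-LS, every algorithm that draws its actions from the policy class needs $\widetilde\Omega((1-\gamma)^{-6}\epsilon^{-4})$ samples. This holds even if it knows the class, observes all states and actions, and has unlimited computation. Hence no importance weighting, momentum or Hessian correction improves on vanilla PG by more than logarithmic factors. The hard instances have three states and a Gaussian policy with a random variance. In contrast, one action per trajectory drawn from outside the class lowers the complexity to $\mathcal O((1-\gamma)^{-9/2}\epsilon^{-3})$, which is optimal among all algorithms up to logarithms.

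## 1 Introduction

**Table 1.** Samples needed to reach a first-order stationary point (FOSP). "On-policy" means that each action is drawn from some member of the class. The results of this paper are in bold.

| Sampling | Setting | Reference | Bound |
|---|---|---|---|
| On-policy | Pointwise bounds (LS) | Shen et al. (2019) | $\mathcal O(\epsilon^{-3})$ |
| On-policy | Mean-square Lipschitz score | Paczolay et al. (2026) | $\mathcal O(\epsilon^{-3})$ |
| On-policy | E-LS | Yuan et al. (2022) | $\widetilde{\mathcal O}((1-\gamma)^{-6}\epsilon^{-4})$ |
| On-policy | E-LS | **Thm. 3.1** | $\widetilde\Omega((1-\gamma)^{-6}\epsilon^{-4})$ |
| One off-policy action per trajectory | E-LS | **Thm. 4.2** | $\mathcal O((1-\gamma)^{-9/2}\epsilon^{-3})$ |
| Unrestricted | E-LS | **Thm. 4.3** | $\widetilde\Omega((1-\gamma)^{-9/2}\epsilon^{-3})$ |

Most analyses of PG assume that $\nabla\log\pi_\theta(a\mid s)$ and $\nabla^2\log\pi_\theta(a\mid s)$ are bounded for every action (LS). Following Papini et al. (2022), Yuan et al. (2022) only bound them on average over the action, and vanilla PG keeps its $\epsilon^{-4}$ rate. This makes the relaxation look free, and suggests that variance reduction should keep its $\epsilon^{-3}$ rate too.

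Our first contribution is to show that it cannot. The bound of Yuan et al. is the minimax complexity of on-policy learning under E-LS, including its dependence on the discount factor, the reward scale and the initial gap. To our knowledge, this is the first $\epsilon^{-4}$ lower bound for FOSPs in which the learner observes the MDP itself, as opposed to a gradient oracle.

Our second contribution is to locate the obstruction in the way actions are sampled. Under E-LS, rare actions can carry all the curvature of the expected return. A behaviour policy that plays them more often recovers the $\epsilon^{-3}$ rate. So the choice of behaviour policy changes the exponent of the sample complexity. App. A reviews related work.

## 2 Preliminaries

**Markov decision process (MDP).** We consider an MDP with rewards in $[-R,R]$ and discount factor $\gamma$, and write $\beta=1-\gamma$. A policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ has expected return $J(\theta)=\mathbb E[\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)]$, with supremum $J^*$. As usual, the densities are smooth in $\theta$ and may be differentiated under the integral sign.

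**Assumption 2.1 (E-LS).** For all $\theta$ and $s$, with $a\sim\pi_\theta(\cdot\mid s)$,
$$\mathbb E\|\nabla\log\pi_\theta(a\mid s)\|^2\le G^2,\qquad \mathbb E\|\nabla^2\log\pi_\theta(a\mid s)\|\le F.$$

An *instance* consists of an MDP, a class satisfying Asm. 2.1, and a point $\theta_0$ with $J^*-J(\theta_0)\le\delta$.

**Policy gradient.** Let
$$L=\frac{R(G^2+F)}{\beta^2},\qquad \nu=\frac{R^2G^2}{\beta^3}.$$
Yuan et al. (2022, Lemma 4.4 and Cor. 4.7) prove that $\|\nabla^2J\|\le L$, and that vanilla PG with the GPOMDP estimator returns $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2=\mathcal O(\epsilon^2)$ from $8\delta L\nu/\epsilon^4$ trajectories of length $\mathcal O(\beta^{-1}\log\epsilon^{-1})$. The number of samples is thus
$$\widetilde{\mathcal O}\left(\frac{\delta R^3G^2(G^2+F)}{\beta^6\epsilon^4}\right).\tag{1}$$

**Sampling models.** An algorithm knows the policy class, and may be adaptive and randomized. A sample is one transition with its reward.

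- An *on-policy* algorithm picks any state $s$ and any parameter $\theta$ for each sample. The action is drawn from $\pi_\theta(\cdot\mid s)$.
- An *unrestricted* algorithm picks both the state and the action.

Both may process their data in any way. The first model includes mixtures of policies from the class, and switching policies within a trajectory.

Let $\mathsf N_{\rm on}$ and $\mathsf N_{\rm any}$ be the least worst-case expected number of samples with which an algorithm of each type guarantees $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$ on every instance. We use the shorthand
$$\kappa=\min\{G^2,F\},\qquad p=\frac{\beta\delta}{R},\qquad X=\frac{\kappa R^2}{\beta^3\epsilon^2}.$$

## 3 On-policy methods under the E-LS assumption

### 3.1 First-order stationary point lower bound

**Theorem 3.1.** There is an absolute constant $C$ such that, if $\gamma\ge1/2$, $0<\delta\le R/\beta$ and $X\ge Cp^{-4}$, then
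$$\mathsf N_{\rm on}\ \ge\ \frac{\delta R^3\kappa^2}{\beta^6\epsilon^4\log^CX}.$$
The hard instances share one policy class of dimension $\mathcal O(\log^2X)$, and each has three states.

The condition on $X$ only asks that $\epsilon$ be small. Comparing with (1) gives the following.

**Corollary 3.2.** In the setting of Thm. 3.1 with $F\asymp G^2$, we have $\mathsf N_{\rm on}=\widetilde\Theta(\delta L\nu\beta^{-1}\epsilon^{-4})$, and vanilla PG attains this rate.

The constants of both the Gaussian and the softmax policy satisfy $F\asymp G^2$ (Yuan et al., 2022, Table 2).

### 3.2 Gaussian policy with a random variance

The proof has two ingredients. The first shows that one simple policy can have almost any smooth function as its expected return. Write $P_u\Phi(x)=\mathbb E\,\Phi(x+\sqrt u\,\zeta)$ with $\zeta\sim\mathcal N(0,I_d)$.

**Lemma 3.3.** Let $\Phi$ be bounded with a Lipschitz gradient, and let $u$ be uniform on $[u_0,n]$, where $0<u_0<n$. With $y=x+\sqrt u\,\zeta$,
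$$\mathbb E\Big[\Phi(y)-\frac{n-u}{2}\Delta\Phi(y)\Big]=P_{u_0}\Phi(x).$$

Here the Laplacian $\Delta\Phi$ is set to $0$ on the null set where $\nabla\Phi$ is not differentiable.

The E-LS constants of this policy are governed by $\mathbb E[1/u]\approx(\log n)/n$. It therefore looks like a very wide Gaussian, although its return resolves $\Phi$ at the fine scale $\sqrt{u_0}$. The price is that only a fraction of about $1/n$ of its actions land near the point at which they are aimed.

The second ingredient is a bounded landscape on which the learner must hit $n$ small targets in a fixed order.

**Proposition 3.4.** There is an absolute constant $C_0\ge100$ with the following property. Let $K\ge1$ and $m\ge2$ be integers, and set
$$n=16^K,\qquad d=2m(16K+1),\qquad\lambda=C_0d^3.$$
There are $N\le2n$ independent random vectors $w_1,\dots,w_N$, closed sets $U_i\subset\mathbb R^d$ determined by $w_i$, and functions $\Phi_i:\mathbb R^d\to\mathbb R$ determined by $w_1,\dots,w_i$, such that:

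- **(a)** $|\Phi_i|\le\lambda n$, and $\nabla\Phi_i$ is $(\lambda/d)$-Lipschitz.
- **(b)** $\|\nabla\Phi_N\|\ge1/\lambda$ outside $U_N$.
- **(c)** $\Phi_{i+1}=\Phi_i$ outside $U_i$.
- **(d)** $\mathbb P(x\in U_i)\le2^{-m}$ for each fixed $x$.
- **(e)** For $n$ fixed indices $i<N$, called leaves, every Gaussian $\mathcal N(x,uI)$ with $u\le n$ gives $U_i$ mass at most $d^2/u$.
- **(f)** For $15n/16$ fixed indices $i$, we have $\sup|\Phi_{i+1}-\Phi_i|\le3$.

**Remark.** The hard policy class depends on $\epsilon$. Its E-LS constants stay fixed, but the root mean square of $\|\nabla^2\log\pi_\theta\|$ grows like $1/\epsilon$, up to logarithms. This is why Thm. 3.1 is consistent with the first two rows of Table 1.

## 4 Off-policy methods under the E-LS assumption

### 4.1 One off-policy action per trajectory

Fix $\theta$, and define
$$g=\nabla\log\pi_\theta,\qquad B=gg^\top+\nabla^2\log\pi_\theta,\qquad Z(s)=\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|B(s,a)\|.$$
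Asm. 2.1 gives $Z\le G^2+F$, but it does not control the second moment of $B$. We therefore use the behaviour policy
$$\mu(a\mid s)=\pi_\theta(a\mid s)\,\|B(s,a)\|/Z(s).$$
Computing $\mu$ requires no samples. If $Z(s)=0$, we take $\mu(\cdot\mid s)=\pi_\theta(\cdot\mid s)$.

**Lemma 4.1.** Under Asm. 2.1 there are unbiased estimators

1. of $\nabla J(\theta)$, from one trajectory, with second moment at most $\nu$;
2. of $\nabla^2J(\theta)y$, from two trajectories, with second moment at most $12L^2\|y\|^2$.

Each trajectory has expected length $1/\beta$ and follows $\pi_\theta$, except for at most one action drawn from $\mu$.

### 4.2 Sample complexity for stationary point convergence

Let $b=\lceil\sqrt{2\nu}/\epsilon\rceil$, $T=\lceil16L\delta/\epsilon^2\rceil$ and $\eta=1/(4L)$. Iterate $\theta_{k+1}=\theta_k+\eta v_k$, with $v_k$ computed as follows.

- If $b$ divides $k$, then $v_k$ is the mean of $b^2$ gradient estimates at $\theta_k$.
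- Otherwise $v_k-v_{k-1}$ is the mean of $b$ estimates of $\nabla^2J(\cdot)(\theta_k-\theta_{k-1})$, taken at independent uniform points of the segment $[\theta_{k-1},\theta_k]$.

The output $\hat\theta$ is uniform on $\{\theta_0,\dots,\theta_{T-1}\}$.

**Theorem 4.2.** Under Asm. 2.1 and for $\epsilon^2\le\nu$, this method satisfies $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$. Its expected number of samples is
$$\mathcal O\left(\frac{\delta R^2G(G^2+F)}{\beta^{9/2}\epsilon^3}+\frac{R^2G^2}{\beta^4\epsilon^2}\right).$$

**Theorem 4.3.** In the setting of Thm. 3.1,
$$\mathsf N_{\rm any}\ \ge\ \frac{\delta R^2\kappa^{3/2}}{\beta^{9/2}\epsilon^3\log^CX}.$$

When $F\asymp G^2$, these two bounds match up to logarithms. Staying inside the policy class then costs a factor of $\widetilde\Theta(\sqrt\nu/\epsilon)$.

## 5 Discussion

On-policy variance reduction needs an assumption beyond E-LS, and without one vanilla PG is already optimal. Our bounds leave open the joint dependence on $F$ and $G^2$ when these have different orders. We have not optimized the logarithmic factors or the dimension. It would also be interesting to know whether a single policy class can be hard for all $\epsilon$ at once.

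# Appendix

## A Related work

### A.1 Lower bounds for policy gradient

The closest work is Paczolay et al. (2026). They prove $\Omega(\epsilon^{-4})$ for one-policy feedback and $\Omega(\epsilon^{-3})$ for coupled two-policy feedback. Their black-box model hides states and actions and lets rewards depend on $\theta$, and they point out that the bounds do not apply directly to MDP interaction. Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound in the MDP model, for global optimality under gradient domination.

In stochastic optimization, Arjevani et al. (2023) obtain $\epsilon^{-4}$ without mean-squared smoothness and $\epsilon^{-3}$ with it. Fradin et al. (2025) obtain $\epsilon^{-2-2/q}$ for zero-respecting methods when the variance is bounded and gradient differences have a $q$-th moment. The limit $q\to1$ is the oracle analogue of Thm. 3.1.

*Our contributions.* An MDP learner knows $\theta\mapsto\pi_\theta(a\mid s)$, so it can re-evaluate each sample at every parameter. Oracle bounds do not cover such a learner, and Thm. 4.2 shows that it can beat $\epsilon^{-4}$ under E-LS once it chooses its actions. Thm. 3.1 hides information only in the transition probabilities.

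### A.2 Technical contribution and origin of the tools

The sequential revelation argument follows Carmon et al. (2020) and Arjevani et al. (2023). Gradient descent is now known to be optimal in fixed dimension (arXiv:2612.39689, arXiv:2612.42959), so we do not claim low-dimensional hardness itself as new. We build our own landscape because we need the small targets in (e), and because $J$ is bounded on both sides, so its minima and saddles must be hidden too. Hollender and Zampetakis (2023) used periodic tilings for the latter purpose in the plane.

The recursion in Sec. 4.2 is that of Nguyen et al. (2017) and Fang et al. (2018), in the Hessian-aided form of Shen et al. (2019). Sampling in proportion to the size of an integrand is classical, and Papini et al. (2024) apply it to the policy gradient. Here it is applied to a single term of the Hessian.

## B Auxiliary lemmas

Both lower bounds use Prop. 3.4 with $m=\lceil10\log_2X\rceil$ and $16\le n\le X$. Thus $d=\mathcal O(\log^2X)$ and $\lambda=\mathcal O(\log^6X)$.

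Set $u_0=1/(4\lambda^4)$. By (a),
$$\|\nabla P_{u_0}\Phi_N-\nabla\Phi_N\|\le(\lambda/d)\sqrt{du_0}\le1/(2\lambda).$$
Together with (b), this gives
$$\|\nabla P_{u_0}\Phi_N(x)\|\ge\frac1{2\lambda}\qquad\text{for }x\notin U_N.\tag{2}$$

**The probing game.** Let $r_i(u,x)\in[-\frac12,\frac12]$ be determined by $w_1,\dots,w_i$, with $r_{i+1}=r_i$ whenever $x\notin U_i$. A randomized player makes $M\le X^2$ adaptive probes $(u_t,x_t)$. After each one it sees a random sign with mean $r_N(u_t,x_t)$. It then outputs a point $x_{M+1}$, and it *wins* if $x_{M+1}\in U_N$.

Generate the signs by thresholding independent uniform variables. Let *run $i$* be the game played with $r_i$ in place of $r_N$, using the same uniform variables and the same internal randomness. Let $\tau_i$ be the first $t\le M+1$ with $x_t\in U_i\cup\dots\cup U_N$, or $\infty$ if there is none.

**Lemma B.1.** The true run agrees with run $i$ up to and including the choice of $x_{\tau_i}$. There is an event $\mathcal E$ of probability at most $1/100$ outside which winning implies
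$$\tau_1<\dots<\tau_N\le M+1\qquad\text{and}\qquad x_{\tau_i}\in U_i\ \text{ for all }i.$$

*Proof.* We have $r_N=r_i$ at every probe before $\tau_i$, which proves the first claim.

Let $\mathcal E$ be the event that, for some $i<j$, a point of run $i$ lies in $U_j$. Run $i$ is independent of $w_j$, so (d) gives $\mathbb P(\mathcal E)\le N^2(M+1)2^{-m}\le1/100$. If the player wins, all $\tau_i$ are finite. Outside $\mathcal E$, the point $x_{\tau_i}$ lies in no $U_j$ with $j>i$. Hence it lies in $U_i$, and $\tau_{i+1}>\tau_i$. ∎

**Lemma B.2.** Consider an instance depending on $w$, and a number $h>0$, such that $\|\nabla J(\theta)\|\ge2\epsilon$ whenever $\theta/h\notin U_N$. Suppose that each sample is a probe with conditional probability at most $\alpha$, and that observations depend on $w$ only through the signs of the probes.

Regard an algorithm as a player with output $\hat\theta/h$, stopped or padded so as to make $M$ probes. Suppose this player wins with probability at most $1/3$. If the algorithm guarantees $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$, then for some $w$ it uses more than $M/(4\alpha)$ samples in expectation.

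*Proof.* Otherwise the expected number of probes is at most $M/4$, so the algorithm is stopped with probability at most $1/4$. Then $\hat\theta/h\notin U_N$ with probability at least $5/12$. Averaging over $w$ gives $\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac53\epsilon^2$, a contradiction. ∎

## C Proof of Section 3

### C.1 Proof of Lemma 3.3

Since $\nabla\Phi$ is Lipschitz, $\Delta\Phi$ is bounded and equals the distributional Laplacian. Hence $\partial_uP_u\Phi=\frac12P_u\Delta\Phi$, and
$$-\partial_u\big[(n-u)P_u\Phi\big]=P_u\Phi-\frac{n-u}2P_u\Delta\Phi.$$
Integrate over $[u_0,n]$ and divide by $n-u_0$. ∎

### C.2 Proof of Theorem 3.1

**The policy.** The actions are "wait" and the pairs $(u,x)\in[u_0,n]\times\mathbb R^d$. In every state, $\pi_\theta$ waits with probability $1-\beta p$. Otherwise it draws $u$ uniformly, and then $x\sim\mathcal N(\theta/h,uI)$. Set
$$\omega=\mathbb E[1/u]=\frac{\log(n/u_0)}{n-u_0},\qquad h^2=\frac{\beta p\,d\,\omega}{\kappa}.$$
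The score of "wait" is zero. The action $(u,x)$ has score $(x-\theta/h)/(hu)$ and log-Hessian $-I/(h^2u)$. The two expectations in Asm. 2.1 therefore equal $\kappa$ and $\kappa/d$, so E-LS holds.

**The MDP.** The initial state has reward $0$, and waiting stays there. The other two states are absorbing, with rewards $\pm R$. From the initial state, action $(u,x)$ leads to an absorbing state whose sign has mean $r_N(u,x)$, where
$$r_i(u,x)=\frac1{4\lambda n}\Big(\Phi_i(x)-\frac{n-u}2\Delta\Phi_i(x)\Big).$$
By (a), $|r_i|\le1/2$. By (c), $r_{i+1}=r_i$ on the open set $\mathbb R^d\setminus U_i$.

The Bellman equation reads $J=\gamma\big(pR\,\mathbb E[r_N]+(1-\beta p)J\big)$. With Lemma 3.3, it gives
$$J(\theta)=\frac{\gamma\delta}{1+\gamma p}\cdot\frac{P_{u_0}\Phi_N(\theta/h)}{4\lambda n}.$$
The first factor lies in $[\delta/3,\delta]$. Hence $|J|\le\delta/4$, and every $\theta_0$ is admissible. By (2), for $\theta/h\notin U_N$,
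$$\|\nabla J(\theta)\|^2\ge\frac{\delta^2}{576\lambda^4n^2h^2}=\frac{pX\epsilon^2}{576\lambda^4d\,n^2\omega}.$$

Note that $1\le n\omega=\mathcal O(\log X)$. Let $n$ be the largest power of $16$ not exceeding $pX/\log^cX$. For a large absolute constant $c$, the last display is at least $4\epsilon^2$. Since $pX\ge X^{3/4}$, we have $n\ge16$ once $C$ is large.

**The game.** A probe is a sample at the initial state whose action is not "wait". Thus $\alpha=\beta p$. At a probe, the algorithm controls only the mean of the Gaussian. Padding probes are drawn in the same way. Take $M=\lfloor n/(4d^2\omega)\rfloor\le X^2$.

Let $i(t)$ be the least $i$ with $\tau_i\ge t$, if there is one. It is determined by $w$ and the earlier probes. Call $t\le M$ *useful* if $i(t)$ is a leaf and $x_t\in U_{i(t)}$. By (e), given $w$ and the past, $t$ is useful with probability at most $d^2\omega$. So the expected number of useful times is at most $n/4$.

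By Lemma B.1, winning outside $\mathcal E$ makes $\tau_i$ useful for each of the $n$ leaves. Markov's inequality bounds the winning probability by $1/4+1/100<1/3$. Lemma B.2 now gives
$$\mathsf N_{\rm on}\ge\frac M{4\beta p}\ge\frac{pX^2}{\beta\log^CX}=\frac{\delta R^3\kappa^2}{\beta^6\epsilon^4\log^CX}.\qquad∎$$

### C.3 Proof of Proposition 3.4

The landscape works like a counter in base 16. Finding sixteen hidden points at one scale reveals a hidden point at the next scale, after which the finer coordinates can be reused.

**Step 1: a maximum of smooth pieces.** Take the complete 16-ary tree of height $K$, which has $n$ leaves. Number its nodes $1,\dots,N$ in post-order, so that $N\le2n$ is the root. Let $k(i)$ be the height of node $i$, and let $\rho_i=4^{k(i)}$. Then $\rho_i^2$ is the number of leaves in the subtree of $i$. Write this subtree as $\{i^-+1,\dots,i\}$.

Split $\mathbb R^{d/2}$ into $16K+1$ blocks of size $m$. There is one block for the root, and one for each pair (height below $K$, rank among siblings). Let $y_{(i)}$ denote the block of $y$ used by node $i$. Draw $w_i$ uniformly from the ball of radius $\rho_i$ in $\mathbb R^m$, and set $\ell_i(y)=\|y_{(i)}-w_i\|/\rho_i$.

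Let $S=100K$. Let $\psi(\ell)=S^2\ell^2/2$ for $\ell\le1/S$, and $\psi(\ell)=S\ell-1/2$ otherwise. Define
$$A_i=\rho_i^2\big(2k(i)+2-\psi(\ell_i)\big),\qquad D_i=\rho_i^2\exp(-\ell_i^2).$$
The gradients of $A_i$ and $D_i$ are $S^2$-Lipschitz, have norm at most $S\rho_i$, and point from $y_{(i)}$ towards $w_i$.

For $0\le i<N$, let $\Sigma_i$ be the set of nodes $j\le i$ whose parent exceeds $i$. Their subtrees partition $\{1,\dots,i\}$. Equivalently, $\Sigma_i$ consists of the children of $i+1$ and the left siblings of $i+1$ and of its ancestors. Define
$$f_i=\sum_{j\in\Sigma_i}A_j+D_{i+1}.$$
The terms of $f_i$ use distinct blocks, so $\nabla f_i$ is $S^2$-Lipschitz.

Suppose $j^-\le i<j$. The nodes of $\Sigma_i\setminus\Sigma_{j^-}$ have disjoint subtrees strictly below $j$. Counting leaves gives
$$f_i\le\sum_{l\in\Sigma_{j^-}}A_l+(2k(j)+1)\rho_j^2.\tag{3}$$

Call $j$ *locked* at $y$ if $\ell_j(y)\le1/S$. In that case $A_j\ge(2k(j)+\frac32)\rho_j^2$. For $j<N$ we have $\Sigma_j=\Sigma_{j^-}\cup\{j\}$, so (3) yields
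$$j\text{ locked}\ \Longrightarrow\ f_j>f_i\quad\text{for all }j^-\le i<j.\tag{4}$$

In the other direction, $j+1$ is a leaf or the parent of $j$, so $D_{j+1}\le16\rho_j^2$. Therefore
$$\ell_j\ge\tfrac14\ \Longrightarrow\ f_j-f_{j^-}\le\rho_j^2\big(2K+2-25K+\tfrac12+16\big)<0.\tag{5}$$

**Step 2: a common ascent direction.** Suppose the root is not locked at $y$. Descend from the root, always moving to the leftmost unlocked child. Stop at the first node $i^\star$ that has no unlocked child. Let $\mathcal P$ be the path followed.

Let $\mathbf e$ be the sum, over $j\in\mathcal P$, of the unit vector in block $(j)$ that points from $y_{(j)}$ to $w_j$. Then $\|\mathbf e\|\le\sqrt{K+1}$. We claim that every $i$ attaining $\max_if_i(y)$ satisfies
$$\langle\nabla f_i(y),\mathbf e\rangle\ge2\ell\exp(-\ell^2),\qquad\text{where }\ell=\ell_{i^\star}(y)>1/S.\tag{6}$$

*Case $i<i^\star-1$.* All nodes of $\Sigma_{i^\star-1}$ are locked. Applying (4) to them from left to right gives $f_{i^\star-1}>f_i$. So $i$ does not attain the maximum.

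*Case $i=i^\star-1$.* The only term that shares a block with $\mathcal P$ is $D_{i^\star}$. It contributes $2\rho_{i^\star}\ell\exp(-\ell^2)$.

*Case $i\ge i^\star$.* Some $j\in\Sigma_i$ has $i^\star$ in its subtree, so $j\in\mathcal P$. The terms of $f_i$ contribute as follows.

- Since $j$ is unlocked, $A_j$ contributes $S\rho_j$. The other terms of the same height contribute zero.
- A term of greater height either belongs to a left sibling of an ancestor of $j$, and contributes zero, or is the $D$-term of the parent of $j$, and contributes a nonnegative amount.
- At each height $k<k(j)$, at most one term shares a block with $\mathcal P$. It contributes at least $-S4^k$.

The total is at least $\frac23S\rho_j>1\ge2\ell\exp(-\ell^2)$. This proves (6).

**Step 3: smoothing.** For $1\le i\le N$, let
$$\bar f_i=\max_{j<i}f_j,\qquad\tilde f_i(x)=\min_y\big\{\bar f_i(y)+S^2\|x-y\|^2\big\}.$$
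The function $\bar f_i+\frac{S^2}2\|\cdot\|^2$ is convex. By the standard properties of the Moreau envelope (see Davis and Drusvyatskiy, 2019), the minimizer $y$ is unique, $\nabla\tilde f_i(x)=2S^2(x-y)$, and $y$ is characterized by
$$2S^2(x-y)\in\operatorname{conv}\{\nabla f_j(y):j<i,\ f_j(y)=\bar f_i(y)\}.\tag{7}$$
Monotonicity of the convex subdifferential shows that $x\mapsto y$ is 2-Lipschitz. So $\nabla\tilde f_i$ is $6S^2$-Lipschitz. From $f_0>0$ and (3) with $j=N$, we get $0\le\tilde f_i\le(2K+1)n$. From (7), every block satisfies
$$\|x_{(j)}-y_{(j)}\|\le\rho_j/(2S).\tag{8}$$

If $\ell_i(x)>1/2$, then by (8) the minimizer for $\tilde f_{i+1}$ has $\ell_i(y)>1/4$. By (5), $f_i$ does not attain the maximum there. So the same $y$ satisfies (7) for $\tilde f_i$, and
$$\ell_i(x)>\tfrac12\ \Longrightarrow\ \tilde f_{i+1}(x)=\tilde f_i(x).\tag{9}$$

If $i$ and $i+1$ are sibling leaves, then $f_i-f_{i-1}\le A_i+D_{i+1}\le3$. For these $15n/16$ indices,
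$$0\le\tilde f_{i+1}-\tilde f_i\le3.\tag{10}$$

Let $\mathcal B$ be the product over the blocks of the centred balls of radii $2\rho_j$, and let $\Pi$ be the projection onto $\mathcal B$. We claim that
$$\ell_N(x)>\tfrac12\ \Longrightarrow\ \|\nabla\tilde f_N(x)+\Pi x-x\|\ge\frac{2\exp(-64)}{S\sqrt{K+1}}.\tag{11}$$

By (8), the root is unlocked at the minimizer $y$. Take $\mathcal P$, $\mathbf e$ and $\ell$ from Step 2. By (6) and (7), $\langle\nabla\tilde f_N(x),\mathbf e\rangle\ge2\ell\exp(-\ell^2)$.

For $j\in\mathcal P$, the vector $\mathbf e_{(j)}$ points from $x_{(j)}$ to $w_j'=w_j+x_{(j)}-y_{(j)}$, and $\|w_j'\|\le2\rho_j$. The projection inequality gives
$$\langle(\Pi x-x)_{(j)},\mathbf e_{(j)}\rangle\ge\frac{\|(\Pi x-x)_{(j)}\|^2}{\|w_j'-x_{(j)}\|}\ge0.$$
This proves (11) when $\ell\le8$. When $\ell>8$, we have $\|(\Pi x-x)_{(i^\star)}\|\ge(\ell-4)\rho_{i^\star}\ge\ell\rho_{i^\star}/2$. The block of $i^\star$ then contributes at least $\ell\rho_{i^\star}/4\ge2$, and (11) follows again.

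**Step 4: a bounded function.** Let
$$\varphi_i(x)=\tilde f_i(x)+\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,\mathcal B)^2,$$
so that $\nabla\varphi_i(x)=\nabla\tilde f_i(x)+\Pi x$. The sum of $\rho_j^2$ over the blocks is at most $3n$. With $\Gamma=2S\sqrt n$, it follows that
$$\|\nabla\varphi_i\|\le(S+2)\sqrt{3n}\le\Gamma,\qquad|\varphi_i(x)|\le\Gamma^2+\Gamma\|x\|.$$

Let $W=20\Gamma$. Write each $\theta\in\mathbb R^d$ as $2Wz+\xi$, with $z\in\mathbb Z^d$ and $\xi\in[-W,W)^d$. Define $Q$ by $Q(0)=0$ and $\partial_lQ(\theta)=-(-1)^{z_l}\xi_l$. Each partial derivative is a continuous triangular wave. Hence $\nabla Q$ is 1-Lipschitz, $\|\nabla Q\|=\|\xi\|$ and $|Q|\le dW^2$.

For each $z$, fix a sign $\varsigma(z)$ and a set $I(z)$ of $d/2$ coordinates on which $(-1)^{z_l}=\varsigma(z)$. These exist by the pigeonhole principle. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1/2$, vanishes from $3/4$ on, and has $|\chi'|\le5$. Define
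$$\Phi_i(\theta)=Q(\theta)+\varsigma(z)\,\chi(\|\xi\|/W)\,\varphi_i(\xi_{I(z)}),$$
$$U_i=\{\theta:\|\xi\|\le3W/4,\ \ell_i(\xi_{I(z)})\le1/2\}.$$
The second term of $\Phi_i$ vanishes near the cell boundaries. Its absolute value is at most $1.05\,\Gamma W$. Its gradient has norm at most $7\Gamma$ and is $\mathcal O(S^2)$-Lipschitz.

We now check the six properties.

- **(a)** We have $|\Phi_i|=\mathcal O(dS^2n)$, and $\nabla\Phi_i$ is $\mathcal O(S^2)$-Lipschitz. Since $S\le2d$, both bounds hold for large $C_0$.
- **(b)** If $\|\xi\|\ge W/2$, then $\|\nabla\Phi_N\|\ge10\Gamma-7\Gamma\ge1$. Otherwise put $x=\xi_{I(z)}$. The coordinates $I(z)$ of $\nabla\Phi_N$ equal $\varsigma(z)(\nabla\tilde f_N(x)+\Pi x-x)$, and (11) applies outside $U_N$.
- **(c)** This follows from (9).
- **(d)** For fixed $\theta$, the event $\theta\in U_i$ confines $w_i$ to a fixed ball of radius $\rho_i/2$.
- **(e)** Let $i$ be a leaf, so that $\rho_i=1$. If $\theta\in U_i$, then two distinct coordinates of $\theta$ lie, modulo $2W$, within $1/2$ of the first two coordinates of $w_i$. By unimodality, a Gaussian of variance $u\le n$ reduced modulo $2W$ has density at most $(2\pi u)^{-1/2}+(2W)^{-1}\le u^{-1/2}$. Each ordered pair of coordinates therefore has probability at most $1/u$, and there are fewer than $d^2$ pairs.
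- **(f)** This follows from (10). ∎

## D Proof of Section 4

### D.1 Proof of Lemma 4.1

Draw an independent horizon $H$ with $\mathbb P(H=j)=\beta\gamma^{j-1}$ for $j\ge1$. Then $\mathbb EH=1/\beta$ and $\mathbb EH^2\le2/\beta^2$. Number the steps $1,\dots,H$, and let $\mathcal R_H$ be the last reward. Write $g_t$ and $B_t$ for the values at $(s_t,a_t)$, and let $\sigma_t=\sum_{j\le t}g_j$. Given the past, $g_t$ has mean zero.

The estimator $\mathcal R_H\sigma_H/\beta$ is unbiased for $\nabla J$. By orthogonality of the scores, its second moment is at most $R^2G^2\,\mathbb EH/\beta^2=\nu$.

In this notation, the Hessian identity in the proof of Lemma 4.4 of Yuan et al. (2022) reads
$$\nabla^2J=\frac1\beta\,\mathbb E\Big[\mathcal R_H\Big(\sigma_H\sigma_H^\top+\sum_{t\le H}\nabla^2\log\pi_\theta(a_t\mid s_t)\Big)\Big].$$
Separating the diagonal terms of $\sigma_H\sigma_H^\top$ gives
$$\nabla^2J\,y=\mathbb E[Y_1]+\frac1\beta\,\mathbb E\Big[\mathcal R_H\sum_{t\le H}B_ty\Big],$$
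where
$$Y_1=\frac{\mathcal R_H}\beta\sum_{t\le H}\big(g_t\langle\sigma_{t-1},y\rangle+\sigma_{t-1}\langle g_t,y\rangle\big).$$
The summands of $Y_1$ are martingale differences, with second moments at most $4(t-1)G^4\|y\|^2$. Hence
$$\mathbb E\|Y_1\|^2\le\frac{2R^2G^4\,\mathbb EH^2}{\beta^2}\|y\|^2\le4L^2\|y\|^2.$$

For the remaining term, use a second trajectory with a fresh horizon $H$. Choose $t$ uniformly from $\{1,\dots,H\}$. Draw $a_t$ from $\mu$ and all other actions from $\pi_\theta$. Set
$$Y_2=\frac{H\mathcal R_H}\beta\,Z(s_t)\,\frac{B_ty}{\|B_t\|},$$
with $Y_2=0$ if $Z(s_t)=0$. The factor $Z(s_t)/\|B_t\|$ is the likelihood ratio $\pi_\theta/\mu$, so $Y_2$ is unbiased for the remaining term. Also $\|Y_2\|\le HR(G^2+F)\|y\|/\beta$, which gives $\mathbb E\|Y_2\|^2\le2L^2\|y\|^2$.

The estimator is $Y_1+Y_2$, and $(2+\sqrt2)^2\le12$. ∎

### D.2 Proof of Theorem 4.2

Let $\varepsilon_k=v_k-\nabla J(\theta_k)$. If $b$ divides $k$, then $\mathbb E\|\varepsilon_k\|^2\le\nu/b^2$. Otherwise $v_k-v_{k-1}$ is conditionally unbiased for $\nabla J(\theta_k)-\nabla J(\theta_{k-1})$, and Lemma 4.1 gives
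$$\mathbb E\|\varepsilon_k\|^2\le\mathbb E\|\varepsilon_{k-1}\|^2+\frac{12L^2\eta^2}b\,\mathbb E\|v_{k-1}\|^2.$$
Each increment persists for fewer than $b$ iterations, and $12L^2\eta^2=3/4$. Thus
$$\sum_{k<T}\mathbb E\|\varepsilon_k\|^2\le\frac{T\nu}{b^2}+\frac34\sum_{k<T}\mathbb E\|v_k\|^2.$$

Smoothness and $L\eta=1/4$ give
$$J(\theta_{k+1})-J(\theta_k)\ge\frac\eta2\Big(\|\nabla J(\theta_k)\|^2+\frac34\|v_k\|^2-\|\varepsilon_k\|^2\Big).$$
Summing over $k$ and taking expectations,
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac{8L\delta}T+\frac\nu{b^2}\le\epsilon^2.$$
The number of trajectories is at most $b^2+3bT=\mathcal O(\nu/\epsilon^2+\delta L\sqrt\nu/\epsilon^3)$, and each has expected length $1/\beta$. ∎

### D.3 Proof of Theorem 4.3

**The instance.** The policy waits with probability $\gamma$, and otherwise plays $x\sim\mathcal N(\theta/h,u_0I)$. With $h^2=\beta d/(u_0\kappa)$, E-LS holds as in App. C.2.

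From the initial state, action $x$ now leads to a pending state labelled $x$, with reward $0$. Whatever action is taken there, the process stays with probability $\gamma$. Otherwise it moves to an absorbing state whose sign has mean $r_N(x)$, where $r_i=p\,\Phi_i/(2\lambda n)$. The Bellman equations give
$$J(\theta)=\Big(\frac\gamma{1+\gamma}\Big)^2\,\frac{\delta\,P_{u_0}\Phi_N(\theta/h)}{2\lambda n}.$$
Thus $|J|\le\delta/8$. By (2), for $\theta/h\notin U_N$,
$$\|\nabla J(\theta)\|\ge\frac{\delta}{36\lambda^2nh}=\frac{\epsilon p\sqrt{Xu_0/d}}{36\lambda^2n}.$$
This is at least $2\epsilon$ when $n$ is the largest power of $16$ not exceeding $p\sqrt X/\log^cX$, for a large absolute constant $c$. Since $p\sqrt X\ge X^{1/4}$, we have $n\ge16$ once $C$ is large.

**The game.** A probe is a sample that leaves a pending state, so $\alpha=\beta$. Take $M=\lfloor n^3/(2p^2)\rfloor\le X^2$ and $\Lambda=\lceil n^2/p^2\rceil$.

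Fix an index $i$ from (f). In any run, let $\mathcal F_i$ be the event that $x_t\in U_{i+1}$ for some $t$ with $\tau_i<t\le\tau_i+\Lambda$. By (d), its probability in run $i$ is at most $(M+1)2^{-m}\le1/100$.

Now condition on $w$ and on the player's internal randomness, and compare runs $i$ and $i+1$. Their signs have the same law before $\tau_i$, and $\mathcal F_i$ depends on at most $\Lambda$ further signs. For means $r,r'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence between two signs is at most $\frac43(r-r')^2$. By (f), this is at most $3p^2/(\lambda n)^2$. The chain rule and Pinsker's inequality show that $\mathcal F_i$ has probability at most
$$\frac1{100}+\frac{\sqrt3}\lambda\le\frac1{16}$$
in run $i+1$.

By Markov's inequality, with probability at least $3/4$, fewer than $n/4$ of these indices $i$ have $\mathcal F_i$ occurring in run $i+1$. Suppose that this holds and that the player wins outside $\mathcal E$. By Lemma B.1, at least $11n/16$ indices then satisfy $\tau_{i+1}-\tau_i>\Lambda$. This forces $M>11n\Lambda/16$, which is false.

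So the winning probability is at most $1/4+1/100<1/3$, and Lemma B.2 gives
$$\mathsf N_{\rm any}\ge\frac M{4\beta}\ge\frac{pX^{3/2}}{\beta\log^CX}=\frac{\delta R^2\kappa^{3/2}}{\beta^{9/2}\epsilon^3\log^CX}.\qquad∎$$
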